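# OPTIMAL FIXED WIDTH CONFIDENCE INTERVALS FOR THE MEAN UP TO AN ADDITIVE CONSTANT, UNIFORMLY IN WIDTH AND CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many i.i.d. samples are needed for a confidence interval (CI) of width $\varepsilon$ that contains the mean with probability at least $1-\delta$? For single parameter exponential families, Deep, Bassamboo, Juneja, and Zeevi (2022) found the answer up to a factor $1+o(1)$, for fixed $\varepsilon$ and $\delta\to0$. We find it up to an additive constant that *depends on neither $\varepsilon$ nor $\delta$*. The answer is $z^2/(2D)$, where $z$ is the two-sided normal quantile and $D$ is a KL divergence. We construct an algorithm with guaranteed coverage whose expected sample size exceeds this number by a bounded amount at every mean. We also prove that no algorithm saves more than a bounded amount on average over the mean.

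## 1 INTRODUCTION AND LITERATURE REVIEW

Let $D(\mu)$ be the level at which the KL neighbourhood of the mean $\mu$ has width $\varepsilon$. The main result of Deep et al. (2022), in their Theorems 2 and 7, is that the least expected sample size is $(1+o(1))\log(1/\delta)/D(\mu)$ as $\delta\to0$. The minimum there is over *stable* algorithms, whose endpoints converge in probability. This leaves three questions open.

a) The error term is unquantified, so an asymptotically optimal algorithm may waste an unbounded number of samples.

b) The width is held fixed. The classical theory instead fixes $\delta$ and lets $\varepsilon\to0$, and it arrives at a different formula. Neither theory covers the case where both parameters vary.

c) The sharp lower bound is a limit statement about a restricted class of algorithms.

We address all three with the benchmark
$$n^*(\mu)=\frac{z^2}{2D(\mu)},\qquad z=\text{the upper }\delta/2\text{ quantile of the standard normal law}.$$
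For (a) and (b), we give an algorithm **P2** that has guaranteed coverage over the whole family and satisfies $\mathbb E_\mu[\tau]\le n^*(\mu)+C$. For (c), we show that every algorithm with guaranteed coverage satisfies $\int w(\mu)\,(\mathbb E_\mu[\tau]-n^*(\mu))\,d\mu\ge -C$, for every smooth compactly supported weight $w$. Both constants are independent of $\varepsilon$ and $\delta$. The averaging cannot be dropped: at a single mean, an algorithm can save order $\varepsilon^{-2}$ samples, and no more.

The difficulty lies in the precision required. One sample changes the error probability by a factor of $1-O(\varepsilon^2)$. The error probability of a sequential rule must therefore be controlled to *relative* accuracy $\varepsilon^2$. This must hold at every mean, from the central limit range to the large deviations range, and also for lattice distributions.

**Brief survey of related work.** For fixed $\varepsilon$ and $\delta\to0$, Poiani, Bernasconi, and Celli (2025), building on Degenne and Koolen (2019), prove first-order optimality without stability for a broad class of problems with compact parameter sets. Deep, Bassamboo, and Juneja (2025) give a first-order theory for the width at a given sample size.

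For fixed $\delta$, Chow and Robbins (1965) obtain coverage in the limit $\varepsilon\to0$. Asparouhov (2000) gives lower bounds on the average expected sample size, and procedures that attain them asymptotically. For normal data, Stein and Wald (1947) show that a fixed sample size is minimax when the variance is known. Simons (1968) shows that, at a given confidence level, an unknown variance costs a bounded number of samples; see also Woodroofe (1977).

For Bernoulli data, Yaacoub, Moustakides, and Mei (2017) minimize the prior average of the sample size under an *averaged* coverage constraint. They leave open the version with coverage at every parameter. Our results solve that version up to an additive constant, for smooth priors with compact support in $(0,1)$.

Our lower bound uses the Lagrangian method, as in the last paper, together with posterior expansions in the spirit of Woodroofe (1986a, 1986b). The closest predecessors of our Lemma 4 are the expansions of averaged coverage in Woodroofe (1986a), the two-term expansions for stopped sums in Woodroofe and Keener (1987), and the fixed-sample tail formula of Lugannani and Rice (1980). Smoothing by a kernel with compactly supported Fourier transform is a standard device in local limit theory (Stone 1965). We know of no earlier additive bound for general exponential families that is uniform in $\varepsilon$ and $\delta$.

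Section 2 sets up the problem. Sections 3 and 4 state the lower bounds and the algorithm. Section 5 evaluates the benchmark in an example, and Section 6 concludes. The proofs are in Section 7, and Section 8 specifies the tuning of the algorithm.

## 2 PROBLEM DESCRIPTION

The samples $X_1,X_2,\dots$ are i.i.d. with density $\exp(\theta x-b(\theta))$ with respect to a measure that is not a point mass. We assume that $\theta$ ranges over the natural parameter space and that this space is open. This covers the Bernoulli, Poisson, Gaussian (known variance) and Gamma (known shape) families.

We index the family by its mean $\mu$, which ranges over an open interval $\mathcal M$. Write $\theta(\mu)$ for the natural parameter, $V(\mu)$ for the variance and $\lambda(\mu)=V'(\mu)/\sqrt{V(\mu)}$ for the skewness. The KL divergence between the members with means $y$ and $q$ is
$$d(y,q)=\int_y^q\frac{u-y}{V(u)}\,du. \tag{1}$$
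Let $S_n=X_1+\dots+X_n$ and $\hat\mu_n=S_n/n$.

**Definition 1** An algorithm consists of a stopping time $\tau$ and an interval $\hat I$ of width at most $\varepsilon$, determined at time $\tau$. Both may use random numbers independent of the data. The algorithm has the **$(\varepsilon,\delta)$-coverage guarantee** if $\mathbb P_\mu(\tau<\infty)=1$ and $\mathbb P_\mu(\mu\notin\hat I)\le\delta$ for every $\mu\in\mathcal M$.

Fix any finite $\varepsilon_0$ smaller than the length of $\mathcal M$. Throughout,
$$0<\varepsilon\le\varepsilon_0,\qquad 0<\delta\le\tfrac12,\qquad \bar\Phi(z)=\delta/2,\qquad \omega=z^2/\varepsilon^2,$$
where $\phi$ and $\bar\Phi$ are the standard normal density and tail. In particular $z\ge0.67$. **Constants may depend on the family and on $\varepsilon_0$, but never on $\varepsilon$ or $\delta$.**

**Lemma 1** For each $y\in\mathcal M$ there is a unique interval $I(y)=[\mu^L(y),\mu^R(y)]\subset\mathcal M$ of width $\varepsilon$ such that
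$$d(y,\mu^L(y))=d(y,\mu^R(y))=:D(y).$$
The functions $(y-\mu^L(y))/\varepsilon\in(0,1)$, $\partial_y\mu^L(y)>0$ and $D(y)/\varepsilon^2>0$ extend smoothly to $(\varepsilon,y)\in[0,\varepsilon_0]\times\mathcal M$. Their values at $\varepsilon=0$ are $1/2$, $1$ and $1/(8V(y))$. Moreover, $D(y)=\varepsilon^2/(8V(y))+O(\varepsilon^4)$ uniformly on compact sets.

Thus $n^*=z^2/(2D)$ is of order $\omega$ on compact sets. Using Lemma 1, fix compact intervals $K_1\subset K_2\subset\cdots$ with union $\mathcal M$, such that $I(y)$ lies in the interior of $K_{j+1}$ whenever $y\in K_j$ and $\varepsilon\le\varepsilon_0$. Let $\Pi_j$ be the projection of $\mathbb R$ onto $K_j$.

## 3 LOWER BOUND

We begin with a bound at a single mean. It requires no stability assumption.

**Proposition 2** For every compact $K\subset\mathcal M$ there is a constant $C$ such that every algorithm with the $(\varepsilon,\delta)$-coverage guarantee satisfies
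$$\mathbb E_\mu[\tau]\ge n^*(\mu)-C/\varepsilon^2\qquad\text{for all }\mu\in K.$$

**Remark.** The order $\varepsilon^{-2}$ cannot be improved. Take Gaussian data with unit variance and a favoured mean $\mu_0$. Let $\bar\Phi(z_1)=0.9\delta$ and $\bar\Phi(z_2)=0.05\delta$. Draw $\lceil4z_1^2/\varepsilon^2\rceil$ samples, and report $\hat\mu\pm\varepsilon/2$ if this interval contains $\mu_0$. Otherwise report the usual interval from $\lceil4z_2^2/\varepsilon^2\rceil$ fresh samples. An interval containing $\mu_0$ can miss a given $\mu$ on only one side, so the error probability is at most $0.9\delta+0.1\delta$. Also $\mathbb E_{\mu_0}[\tau]\le4(z_1^2+1.8\delta z_2^2)/\varepsilon^2+2$, whereas $n^*=4z^2/\varepsilon^2$. As $\delta\to0$, we have $z^2-z_1^2-1.8\delta z_2^2\to2\log1.8$.

Our first main result shows that such savings are paid for at nearby means.

**Theorem 3** Let $w$ be a twice continuously differentiable probability density with compact support in $\mathcal M$. There is a constant $C$ such that, for all $\varepsilon$ and $\delta$, every algorithm with the $(\varepsilon,\delta)$-coverage guarantee satisfies
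$$\int\mathbb E_\mu[\tau]\,w(\mu)\,d\mu\ \ge\ \int n^*(\mu)\,w(\mu)\,d\mu-C.$$

## 4 PROPOSED UNIFORMLY OPTIMAL ALGORITHM P2

Like algorithm **P1** of Deep et al. (2022), our algorithm reports an interval that is symmetric in KL divergence. It uses a lower threshold, close to $z^2/2$, and two independent random numbers drawn at the start. The first, $U$, is uniform on $(0,1)$ and smooths the discreteness of time. The second, $W$, smooths the data. It is symmetric and satisfies $|W|\le\varepsilon^{-1/2}$.

The algorithm also uses a smooth function $g\ge0$ on $\mathcal M$, which does not depend on $(\varepsilon,\delta)$, and an integer $J\ge0$, which grows with $\omega$. Section 8 defines $W$, $g$ and $J$. Put
$$\tilde\mu_n=\frac{S_n+W}{n},\qquad N(y)=\frac{z^2/2+\varepsilon^2g(y)}{D(y)},\qquad \sigma_j=\min\{n\ge1:n\ge N(\Pi_j\tilde\mu_n)+U\}.$$
The main stopping rule is $\sigma=\sigma_{J+1}$. A conservative safeguard runs on the same data:
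$$\tau'=\min\Big\{n\ge1:\hat\mu_n\in\mathcal M,\ nD(\hat\mu_n)\ge\log\frac{2n(n+1)}{\delta'}\Big\},\qquad\delta'=\delta(1-e^{-\varepsilon^2}).$$

**Algorithm P2.** If $J\ge1$, $\sigma\le\tau'$ and $\tilde\mu_\sigma\in K_J$, stop at $\sigma$ and report $I(\tilde\mu_\sigma)$. Otherwise stop at $\tau'$ and report $I(\hat\mu_{\tau'})$.

The analysis rests on two lemmas. The first gives the one-sided error probabilities to relative accuracy $\varepsilon^2$, however small $\delta$ is.

**Lemma 4** Fix a compact $K\subset\mathcal M$ and $A\ge1$. Let $x\in K$, let $N_0:\mathbb R\to[\omega/A,A\omega]$ be measurable, and put $\nu=N_0(x)$. Suppose that, for some $\gamma$ with $|\gamma|\le A$,
$$|N_0(y)-\nu-\gamma\nu(y-x)|\le A\nu(y-x)^2\qquad\text{for all }y. \tag{2}$$
Let $\sigma_0=\min\{n\ge1:n\ge N_0(\tilde\mu_n)+U\}$, $r=\sqrt{2\nu D(x)}$ and $\beta=\lambda(x)/6+\gamma\sqrt{V(x)}/2$. Then, for $\varepsilon\le\varepsilon_*$,
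$$\mathbb P_{\mu^L(x)}(\tilde\mu_{\sigma_0}\ge x)=\bar\Phi(r)-\frac{\beta\phi(r)}{\sqrt\nu}+O(\varepsilon^2\bar\Phi(r)),$$
$$\mathbb P_{\mu^R(x)}(\tilde\mu_{\sigma_0}\le x)=\bar\Phi(r)+\frac{\beta\phi(r)}{\sqrt\nu}+O(\varepsilon^2\bar\Phi(r)).$$
Here $\varepsilon_*>0$ and the implied constants depend only on $K$ and $A$.

The two correction terms have opposite signs. The next lemma uses this to divide $\delta$ between the two tails. Let $m=\bar\Phi/\phi$ be the Mills ratio, and put $k(\mu)=\lambda(\mu)/\big(3\sqrt{V(\mu)}\,z\,m(z)\big)$.

**Lemma 5** There are constants $\Gamma_j\ge0$, independent of $g$ and $J$, with the following property. Fix a smooth $g\ge0$ and $J\ge1$. If $\omega$ exceeds a threshold depending only on $g$ and $J$, then for all $j\le J$ and $x\in K_j$,
$$\mathbb P_{\mu}(\tilde\mu_\sigma\ge x)\le\frac\delta2\big(1-\tanh(\varepsilon k(\mu))\big)e^{\varepsilon^2(\Gamma_j-g(x))}\quad\text{for }\mu=\mu^L(x),$$
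$$\mathbb P_{\mu}(\tilde\mu_\sigma\le x)\le\frac\delta2\big(1+\tanh(\varepsilon k(\mu))\big)e^{\varepsilon^2(\Gamma_j-g(x))}\quad\text{for }\mu=\mu^R(x).$$

**Theorem 6 (Coverage guarantee of P2)** For all $\varepsilon$ and $\delta$, **P2** has the $(\varepsilon,\delta)$-coverage guarantee.

**Theorem 7 (Uniform optimality of P2)** For every compact $K\subset\mathcal M$ there is a constant $C$ such that the stopping time of **P2** satisfies
$$\mathbb E_\mu[\tau]\le n^*(\mu)+C\qquad\text{for all }\mu\in K,\ \ 0<\varepsilon\le\varepsilon_0,\ \ 0<\delta\le\tfrac12.$$

The algorithm does not depend on $K$ or on the weight in Theorem 3. The two familiar asymptotic regimes now follow as special cases.

**Corollary 8** All infima below are over algorithms with the $(\varepsilon,\delta)$-coverage guarantee, and **P2** attains each of them up to a constant. Let $K\subset\mathcal M$ be a compact interval of positive length.

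a) The quantity $\inf\sup_{\mu\in K}\big(\mathbb E_\mu[\tau]-n^*(\mu)\big)$ is bounded above and below, uniformly in $(\varepsilon,\delta)$.

b) For fixed $\varepsilon$ and $\mu$, as $\delta\to0$,
$$\inf\mathbb E_\mu[\tau]=\frac{\log(1/\delta)-\frac12\log\log(1/\delta)}{D(\mu)}+O(1).$$

c) For fixed $\delta$, as $\varepsilon\to0$, we have $\inf\sup_{\mu\in K}\big(\mathbb E_\mu[\tau]-4V(\mu)z^2/\varepsilon^2\big)=O(1)$.

**Remark.** If $\varepsilon$ is bounded away from zero, as in Deep et al. (2022), the proofs do not need Lemma 4. One may then take $U=W=0$, so no randomization is required.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates the benchmark in the example of Deep et al. (2022), where $D\approx1.248\times10^{-3}$. We have not simulated **P2** or computed the constants in our theorems. The table only shows the size of the quantities involved.

Table 1: Exponential distribution with $\mu=1$ and $\varepsilon=0.1$. The last two columns are taken from Deep et al. (2022).

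| $\delta$ | $n^*(\mu)$ | First-order formula $\log(1/(2.4\delta))/D$ | $\mathbb E[\tau]$ of **P1** |
|---|---|---|---|
| .05 | $1.54\times10^3$ | $1.7\times10^3$ | $1.60\times10^4$ |
| .03 | $1.89\times10^3$ | $2.1\times10^3$ | $1.70\times10^4$ |
| .01 | $2.66\times10^3$ | $2.9\times10^3$ | $1.91\times10^4$ |
| .005 | $3.16\times10^3$ | $3.5\times10^3$ | $2.03\times10^4$ |

## 6 CONCLUSION

The single formula $z^2/(2D(\mu))$ gives the sample complexity of fixed width estimation up to an additive constant, for all widths $\varepsilon\le\varepsilon_0$ and all $\delta\le1/2$. Our constants are uniform only over compact sets of means. They are also not explicit, and neither is the tuning of **P2**. Natural next steps are to find practical values for the tuning and to identify the best constant.

## 7 PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. They are uniform over the compact set of means in use. Write $L_n(q)=\exp\big(\theta(q)S_n-nb(\theta(q))\big)$ for the likelihood. If $\hat\mu_n=y\in\mathcal M$, then $L_n(q)/L_n(y)=e^{-nd(y,q)}$. We use four standard facts.

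- **(F1)** Chernoff's bound states that $\mathbb P_\mu(\hat\mu_n\ge y)\le e^{-nd(y,\mu)}$ for $y\ge\mu$, and symmetrically for $y\le\mu$. For $\tilde\mu_n$ it holds with the extra factor $\exp(|\theta(y)-\theta(\mu)|\varepsilon^{-1/2})$. Note that $\varepsilon^{-1/2}\le C\omega^{1/4}$.
- **(F2)** The Berry–Esseen theorem gives $\sup_u\mathbb P_\mu(u\le S_n\le u+1)\le C/\sqrt n$.
- **(F3)** The Mills ratio $m(r)=\int_0^\infty e^{-rs-s^2/2}ds$ is decreasing. It satisfies $m'=rm-1$, $|m^{(i)}(r)|\le i!/r^{i+1}$ and $m(r)\ge r/(1+r^2)$. In particular, $\delta\asymp e^{-z^2/2}/z$ and $\delta\le e^{-z^2/2}$.
- **(F4)** If a random walk $Z_n$ has $Z_0=0$ and $\mathbb EZ_1=1$, its expected time to exceed $u\ge0$ is at most $u+\mathbb EZ_1^2$ (Lorden 1970).

### Proof of Lemma 1

The function $d(y,\cdot)$ is strictly monotone on each side of $y$. It tends to infinity at both ends of $\mathcal M$, because the natural parameter space is open and $y$ is interior to the convex hull of the support. Hence exactly one of its sublevel sets has width $\varepsilon$.

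By (1), $d(y,y+t)=t^2G(y,t)$ with $G(y,t)=\int_0^1s\,V(y+st)^{-1}ds$. So $\alpha=(y-\mu^L)/\varepsilon$ solves
$$\alpha^2G(y,-\alpha\varepsilon)=(1-\alpha)^2G(y,(1-\alpha)\varepsilon),$$
and the common value is $D/\varepsilon^2$. The $\alpha$-derivative of the difference of the two sides is $\alpha/V(\mu^L)+(1-\alpha)/V(\mu^R)>0$. This also holds at $\varepsilon=0$, where $\alpha=1/2$. The implicit function theorem gives smoothness.

The equation is invariant under $(\varepsilon,\alpha)\mapsto(-\varepsilon,1-\alpha)$, so $D/\varepsilon^2$ is even in $\varepsilon$. This gives the expansion of $D$. Finally, implicit differentiation gives
$$\partial_y\mu^L=\frac{\theta(\mu^R)-\theta(\mu^L)}{(y-\mu^L)/V(\mu^L)+(\mu^R-y)/V(\mu^R)}>0.\qquad\blacksquare$$

### Proof of Proposition 2

Let $\mu\in K_j$. Since $n^*\le Cz^2/\varepsilon^2$, we may assume that $z$ exceeds a large constant. For a small constant $\eta>0$, put
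$$n_0=\lceil\eta\omega\rceil,\quad n_1=\big\lceil\max\nolimits_{K_{j+1}}n^*\big\rceil,\quad t=\min(\tau,n_1),\quad y=\hat\mu_t,\quad s=\varepsilon/z^2.$$

The interval $\hat I$ misses at least one of the two points $q=\mu^L(\mu)-s$ and $q=\mu^R(\mu)$. For either point, $\log(L_{n_0}(\mu)/L_{n_0}(q))$ has mean at most $z^2/8$ and variance at most $Cz^2$ under $\mathbb P_\mu$. A change of measure and Chebyshev's inequality give
$$\mathbb P_\mu(\tau<n_0,\ q\notin\hat I)\le\delta e^{z^2/4}+C/z^2\le C/z^2.$$
Doob's inequality for the reverse martingale $\hat\mu_n$ gives $\mathbb E_\mu\sup_{n\ge n_0}(\hat\mu_n-\mu)^2\le C/\omega$. Hence the event $\mathcal G=\{\tau\ge n_0,\ y\in K_{j+1}\}$ has $\mathbb P_\mu(\mathcal G^c)\le C/z^2$.

Define
$$\rho(q)=\sqrt\omega\sum_{a\in\{\mu^L(\mu),\,\mu^R(\mu)\}}e^{-\omega(q-a)^2},\qquad\mathcal E=\frac1\delta\int_{\mathcal M\setminus\hat I}\rho(q)\frac{L_\tau(q)}{L_\tau(\mu)}\,dq.$$
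The coverage guarantee gives $\mathbb E_\mu\mathcal E\le\int\rho\le2\sqrt\pi$.

On $\mathcal G\cap\{\tau\le n_1\}$, the interval $\hat I$ is disjoint from one of $[\mu^L(y)-s,\mu^L(y))$ and $(\mu^R(y),\mu^R(y)+s]$. For $q$ in that set,
$$t\,d(y,q)\le tD(y)+C\qquad\text{and}\qquad\rho(q)\ge c\sqrt\omega\,e^{-C\omega(y-\mu)^2}.$$
Also $L_t(\mu)\le L_t(y)$ and $s\sqrt\omega/\delta=1/(z\delta)\ge ce^{z^2/2}$. Using $\mathcal E\ge\log\mathcal E$, we obtain
$$z^2/2\le tD(y)+C\omega(y-\mu)^2+C+\mathcal E.$$
By the choice of $n_1$, this also holds on $\mathcal G\cap\{\tau>n_1\}$.

Let $Y=tD(\mu)+D'(\mu)(S_t-t\mu)$. On $\mathcal G$, Taylor's theorem gives $tD(y)\le Y+C\omega(y-\mu)^2$. Hence $\mathbb E_\mu[z^2/2-Y;\mathcal G]\le C$.

On $\mathcal G^c$ we use $z^2/2-Y\le z^2/2+|D'(\mu)(S_t-t\mu)|$. The last term has second moment at most $C\varepsilon^4n_1\le Cz^2$. By Cauchy–Schwarz, $\mathbb E_\mu[z^2/2-Y;\mathcal G^c]\le C$. Wald's identity now gives $D(\mu)\mathbb E_\mu[t]=\mathbb E_\mu Y\ge z^2/2-C$. $\blacksquare$

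### Proof of Theorem 3

By Proposition 2, we may assume that $\varepsilon$ is below a small constant. Let $w$ be supported in $K_j$. Put
$$\Lambda=\frac z{2\phi(z)},\qquad B=\frac{z^2}2+\Lambda\delta,\qquad p=\frac{\varepsilon^2w}D,\qquad\rho=(p+A\varepsilon^2)\mathbf 1_{K_{j+2}}.$$
We shall choose a small constant $\eta$, then a large constant $A$, and finally take $\varepsilon$ so small that $A\varepsilon^2\le1$.

By (F3), $\Lambda\delta\le1$. The function $t\mapsto t+2\Lambda\bar\Phi(\sqrt{2t})$ is convex and stationary at $z^2/2$. Therefore
$$t+2\Lambda\bar\Phi(\sqrt{2t})\ge B\qquad\text{for all }t\ge0. \tag{3}$$
By Lemma 1, $p$ has bounded $C^2$ norm. Since $p\ge0$, we have $(p')^2\le2p\sup|p''|$. So $\sqrt p$ and $\sqrt\rho$ are Lipschitz on $K_{j+2}$, with a constant independent of $A$.

We claim that for every $n\ge0$, every value of $S_n$ and every interval $\hat I$ of width at most $\varepsilon$,
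$$\int p\,(nD-B)L_n+\Lambda\int_{\hat I^c}\rho L_n\ \ge\ -C\varepsilon^2\int_{K_{j+2}}L_n. \tag{4}$$
Given the claim, set $n=\tau$, divide by $L_\tau(q_0)$ for a fixed $q_0$, and take $\mathbb E_{q_0}$. The likelihood ratio identity and the coverage guarantee yield
$$\varepsilon^2\int w(q)\,\mathbb E_q[\tau]\,dq\ \ge\ B\int p-\Lambda\delta\int\rho-C\varepsilon^2\ \ge\ \frac{z^2}2\int p-C\varepsilon^2.$$
This is the theorem. We prove (4) in three cases, writing $L=L_n$.

**Case 1: $n\le\eta\omega$.** Let $t=2\varepsilon/\min_{K_{j+1}}V$. For $q\in\hat I\cap K_j$ and $i=\pm1,\dots,\pm16$, define $q_i$ by $\theta(q_i)=\theta(q)+it$. For small $\varepsilon$, the 32 images of $\hat I\cap K_j$ lie in $K_{j+1}\setminus\hat I$ and are pairwise disjoint, and $dq_i/dq\ge1/2$. The Lipschitz bound on $\sqrt p$ gives $p(q)\le2p(q_i)+C\varepsilon^2\le2\rho(q_i)$ for large $A$.

Since $b''$ is bounded on compact sets, $L(q_i)L(q_{-i})\ge L(q)^2e^{-Cn\varepsilon^2}$. Choose $\eta$ so that this implies $L(q_i)+L(q_{-i})\ge2e^{-z^2/4}L(q)$. Summing over $i$ gives $\int_{\hat I^c}\rho L\ge8e^{-z^2/4}\int_{\hat I}pL$. Hence
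$$B\int pL\le B\Big(1+\frac{e^{z^2/4}}8\Big)\int_{\hat I^c}\rho L\le\Lambda\int_{\hat I^c}\rho L,$$
because $B/\Lambda=z\phi(z)+\delta\le\min(3/4,\,2e^{-z^2/4})$. This proves (4).

**Case 2: $n>\eta\omega$ and $\hat\mu_n\notin K_{j+1}$.** We have $(\log L)'(q)=n(\hat\mu_n-q)/V(q)$. So $L\ge e^{cn}\max_{K_j}L$ on a subinterval of $K_{j+1}$ of length $c$. Thus $B\int pL\le Cz^2e^{-cn}\int_{K_{j+2}}L$. Since $z^2e^{-cn}\le Cz^2/n\le C\varepsilon^2$, (4) follows.

**Case 3: $n>\eta\omega$ and $y=\hat\mu_n\in K_{j+1}$.** In this case no constant depends on $A$. Normalize so that $L(q)=e^{-nd(y,q)}$, and put $Z=\sqrt{2\pi V(y)/n}$. The substitution $v=\operatorname{sign}(q-y)\sqrt{2d(y,q)}$ is smooth on $K_{j+2}$, uniformly in $y$, and $dq/dv=\sqrt{V(y)}$ at $v=0$. If $f$ has bounded $C^2$ norm on $K_{j+2}$ and $u\ge0$ is small, then
$$\int_{K_{j+2}\cap\{|v|>u\}}fL=2Z\,\bar\Phi(u\sqrt n)\,\big[f(y)+O(u^2+1/n)\big]. \tag{5}$$
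Indeed, on $|v|\le c$ the even part of $f\,dq/dv$ is $f(y)\sqrt{V(y)}+O(v^2)$, and on $|v|>c$ every bounded function is $O(v^2)$. It remains to use $\int_u^\infty v^2e^{-nv^2/2}dv\le C(u^2+1/n)\int_u^\infty e^{-nv^2/2}dv$.

Put $r=\sqrt{2nD(y)}\ge c$. Apply (5) with $u=0$ to $f=1,w,p$, and with $u=\sqrt{2D(y)}$ to $f=\rho$. Since $B/n\le C\varepsilon^2$, we get $\int_{K_{j+2}}L\ge Z/2$ and
$$\int p\,(nD-B)L=Z\big[p(y)(nD(y)-B)+O(\varepsilon^2)\big],\qquad\int_{I(y)^c}\rho L=2Z\bar\Phi(r)\big[\rho(y)+O(\varepsilon^2)\big]. \tag{6}$$

Next we bound the gain from using $\hat I$ in place of $I(y)$. Put $a=\rho(y)e^{-nD(y)}$. Since $\hat I$ is no longer than $I(y)$,
$$\int_{\hat I}\rho L-\int_{I(y)}\rho L\le\int_{I(y)^c}(\rho L-a)_++\int_{I(y)}(a-\rho L)_+. \tag{7}$$
Let $\kappa=C\varepsilon/\sqrt{\rho(y)}\le C/\sqrt A$. For large $A$, the Lipschitz bound on $\sqrt\rho$ gives $\rho(q)\le\rho(y)e^{\kappa|q-y|/\varepsilon}$ everywhere, and $\rho(q)\ge\rho(y)e^{-\kappa}$ on $I(y)$.

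For $q\in K_{j+2}$, let $s$ be the distance from $q$ to the nearest endpoint of $I(y)$. By (1), $|d(y,q)-D(y)|\ge c\varepsilon s$. Since $n\varepsilon^2\ge c$, for large $A$ we obtain
$$\rho L\le a\,e^{\kappa-cn\varepsilon s}\ \text{ off }I(y),\qquad\rho L\ge a\,e^{-\kappa+cn\varepsilon s}\ \text{ on }I(y).$$
So the integrands on the right of (7) are at most $Ca\kappa$, and they vanish unless $s\le C\kappa/(n\varepsilon)$. By (F3), the right side of (7) is at most
$$\frac{Ca\kappa^2}{n\varepsilon}\le C\varepsilon^2\,\frac{e^{-nD(y)}}{n\varepsilon}\le C\varepsilon^2Z\bar\Phi(r).$$
Recall that $\rho(y)=p(y)+A\varepsilon^2$. For large $A$, the second part of (6) therefore gives $\int_{\hat I^c}\rho L\ge2Z\bar\Phi(r)p(y)$. The left side of (4) is then at least
$$Zp(y)\big[nD(y)+2\Lambda\bar\Phi(r)-B\big]-C\varepsilon^2Z.$$
The bracket is nonnegative by (3). $\blacksquare$

### Proof of Lemma 4

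The second formula is the first applied to $-X_i$ and $-W$, which reverses the signs of $\lambda$ and $\gamma$. So let $\mu=\mu^L(x)$ and $h=\theta(x)-\theta(\mu)\asymp\varepsilon$. Write $D,V,\lambda$ for the values at $x$. Note that $r\ge c$ and $\nu^{-1/2}\asymp\varepsilon/r$.

Put $T_n=S_n+W-nx$, so that $\tilde\mu_n=x+T_n/n$. Let $\mathbb Q$ be the measure under which the $X_i$ have mean $x$ and the law of $W$ is tilted by $e^{hW}$. Up to time $n$,
$$d\mathbb P_\mu/d\mathbb Q=\mathbb E[e^{hW}]\,e^{-nD-hT_n},\qquad\mathbb E[e^{hW}]=1+O(\varepsilon^2). \tag{8}$$

**Step 1: the density of $T_n$.** We show that for $n\ge\nu/2$, the $\mathbb Q$-density of $T_n$ satisfies, uniformly in $t$,
$$f_n(t)=\frac1{\sqrt{nV}}\Big\{\phi(s)\Big[1+\frac{\lambda(s^3-3s)}{6\sqrt n}\Big]+O(\varepsilon^2)\Big\},\qquad s=\frac t{\sqrt{nV}}. \tag{9}$$
Let $w_0$ be the density in Section 8. The $\mathbb Q$-density of $W$ differs from $(1+hu)w_0(u)$ by at most
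$$C\varepsilon^2(1+u^4)w_0(u)\le C\varepsilon^2(1+|u|)^{-2}.$$
This follows from Taylor's theorem for $|u|\le\varepsilon^{-1/2}$, and from $|1+hu|\le C\varepsilon^2u^4$ otherwise. By (F2), this difference contributes $O(\varepsilon^2/\sqrt n)$ to $f_n$.

The Fourier transform of $(1+hu)w_0(u)$ vanishes for $|\xi|>t_0$, and it equals $1+O(\xi^2+\varepsilon|\xi|)$. On $|\xi|\le t_0$, the characteristic function $\chi$ of $X_1-x$ under $\mathbb Q$ satisfies $|\chi(\xi)|\le e^{-c\xi^2}$. A Taylor expansion of $\log\chi$ near zero therefore gives, on this whole range,
$$\chi(\xi)^n=e^{-nV\xi^2/2}\big(1+n\lambda V^{3/2}(i\xi)^3/6\big)+O\big((n\xi^4+n^2\xi^6)e^{-cn\xi^2}\big).$$
Fourier inversion gives the main term of (9), with error $O(n^{-3/2}+\varepsilon/n)=O(\varepsilon^2/\sqrt n)$.

**Step 2: a sample size independent of the data.** Let $\nu\le n\le\nu+2$, $r_n=\sqrt{2nD}$ and $u=h\sqrt{nV}$. From $D=h^2V/2-h^3\lambda V^{3/2}/6+O(h^4)$ we get
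$$u=r_n+\frac{\lambda r_n^2}{6\sqrt n}+O(\varepsilon^2r_n).$$
By (8) and (9),
$$\mathbb P_\mu(T_n\ge0)=\phi(r_n)\Big\{m(u)+\frac{\lambda\,m_3(u)}{6\sqrt n}+O(\varepsilon^2/u)\Big\},$$
where
$$m_3(u)=\int_0^\infty(s^3-3s)e^{-us-s^2/2}ds=u^2-1-u^3m(u).$$
Expand around $r_n$, using (F3) and $|m_3'(u)|\le C/u^3$. The coefficient of $\lambda/(6\sqrt n)$ is $r_n^2m'(r_n)+m_3(r_n)=-1$, and the remainder is $O(\varepsilon^2/r_n)$. Also $r_n^2-r^2=O(\varepsilon^2)$. So for $\bar n=\lceil\nu+U\rceil$,
$$\mathbb P_\mu(T_{\bar n}\ge0)=\bar\Phi(r)-\frac{\lambda\phi(r)}{6\sqrt\nu}+O(\varepsilon^2\bar\Phi(r)). \tag{10}$$

**Step 3: an identity for the effect of stopping.** The times $\sigma_0$ and $\bar n$ are bounded, and both are at least $n_-=\lceil\omega/(2A)\rceil$. By telescoping,
$$\mathbf 1_{\{T_{\sigma_0}\ge0\}}-\mathbf 1_{\{T_{\bar n}\ge0\}}=\sum_{n\ge n_-}\big(\mathbf 1_{\{\sigma_0\le n\}}-\mathbf 1_{\{\bar n\le n\}}\big)\big(\mathbf 1_{\{T_n\ge0\}}-\mathbf 1_{\{T_{n+1}\ge0\}}\big).$$
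Let $F$ be the distribution function of $U$. Define
$$G_n=\max_{n_-\le i\le n}\big(i-N_0(\tilde\mu_i)\big)-(n-\nu),\qquad\psi(t)=e^{-ht}\big[\mathbf 1_{\{t\ge0\}}-\mathbb P_\mu(t+X_1-x\ge0)\big].$$
In the $n$th term, integrate out $U$ and $X_{n+1}$, and then use (8). This gives
$$\mathbb P_\mu(T_{\sigma_0}\ge0)-\mathbb P_\mu(T_{\bar n}\ge0)=\mathbb E[e^{hW}]\,e^{-r^2/2}\,\Sigma, \tag{11}$$
where
$$\Sigma=\sum_{n\ge n_-}e^{-(n-\nu)D}\,\mathbb E_{\mathbb Q}\Big[\big(F(n-\nu+G_n)-F(n-\nu)\big)\psi(T_n)\Big].$$
For small $\varepsilon$ we have $|\psi(t)|\le Ce^{-c|t|}$. For any real $a$, the function $\mathbf 1_{\{t\ge0\}}-\mathbf 1_{\{t+a\ge0\}}$ has integral $-a$ and first moment $a^2/2$. Hence
$$\int\psi(t)\,dt=O(\varepsilon),\qquad\int t\,\psi(t)\,dt=V/2+O(\varepsilon). \tag{12}$$

**Step 4: linearizing the boundary.** By (2) and the bounds on $N_0$, there is $C_1\ge A$ such that $|N_0(\tilde\mu_i)-\nu|\le C_1|T_i|$ for $i\ge n_-$. Therefore
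$$|G_n|\le C_1|T_n|+H_n,\qquad H_n=\max_{0\le i\le n}\big(C_1|T_n-T_{n-i}|-i\big).$$
Under $\mathbb Q$ the increments of $T$ are centred and have exponential moments. A union of Chernoff bounds gives $\mathbb Q(H_n>u)\le Ce^{-cu}$.

The difference of the $F$ terms in $\Sigma$ vanishes unless $|G_n|\ge|n-\nu|-1$. So the $n$th expectation is $O(e^{-c|n-\nu|})$. Let $\ell=\lceil C_2\log\nu\rceil$, with $C_2$ so large that each bound $e^{-c\ell}$ below is at most $\nu^{-2}$. Then take $\varepsilon_*$ so small that $D<c/2$, $e^{\ell D}\le C\nu^{1/8}$ and $\nu-2\ell\ge\max(n_-,\nu/2)$. The terms with $|n-\nu|>\ell$ contribute $O(1/\nu)$.

Now let $|n-\nu|\le\ell$. Consider the event on which
$$|T_n|\le\frac\ell{4C_1}\qquad\text{and}\qquad|T_n-T_{n-i}|\le\frac{\max(i,\ell)}{4C_1}\quad\text{for all }i\le n.$$
The expectation of $|\psi(T_n)|$ off this event is $O(e^{-c\ell})$. On the event, the maximum defining $G_n$ is attained at an index $i\ge n-\ell$. For such indices, (2) gives $N_0(\tilde\mu_i)=\nu+\gamma T_i+O(\ell^2/\nu)$. Thus
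$$G_n=R_n-\gamma T_n+O(\ell^2/\nu),\qquad R_n=\max_{0\le i\le\ell}\big(\gamma(T_n-T_{n-i})-i\big)\in[0,H_n].$$
The function $F$ is Lipschitz, and $\mathbb E_{\mathbb Q}|\psi(T_n)|\le C/\sqrt\nu$ by (9). So replacing $G_n$ by $R_n-\gamma T_n$ in these terms changes $\Sigma$ by $O(\ell^3\nu^{1/8-3/2})=O(1/\nu)$.

**Step 5: summing over time.** The pair $(R_n,T_n-T_{n-\ell})$ is independent of $T_{n-\ell}$, and its law does not depend on $n$. Let $(R,\zeta)$ have this law, and put $v=R-\gamma t$. Then
$$\Sigma=\mathbb E\int\sum_{|n-\nu|\le\ell}e^{-(n-\nu)D}\big[F(n-\nu+v)-F(n-\nu)\big]\,\psi(t)\,f_{n-\ell}(t-\zeta)\,dt+O(1/\nu).$$
By (9),
$$f_{n-\ell}(t-\zeta)=(2\pi\nu V)^{-1/2}\big\{1+O(\varepsilon^2)+O\big((\ell+t^2+\zeta^2)/\nu\big)\big\}.$$
Since $\mathbb E\zeta^2\le C\ell$, the last error term contributes $O(1/\nu)$ to $\Sigma$.

The square brackets all have the sign of $v$, and they vanish unless $|n-\nu|\le|v|+1$. Because $U$ is uniform, their sum over all integers $n$ is *exactly* $v$. Hence
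$$\sum_{n\in\mathbb Z}e^{-(n-\nu)D}\big(1+O(\varepsilon^2)\big)\big[F(n-\nu+v)-F(n-\nu)\big]=v+O\big(\varepsilon^2(1+|v|)^2e^{D|v|}\big).$$
Both $R$ and $\psi$ have exponential tails. So this remainder integrates to $O(\varepsilon^2)$, and the added terms with $|n-\nu|>\ell$ integrate to $O(e^{-c\ell})$. By (12) and $\nu^{-1/2}\le C\varepsilon$,
$$\Sigma=(2\pi\nu V)^{-1/2}\Big\{\int(\mathbb ER-\gamma t)\psi(t)\,dt+O(\varepsilon)\Big\}=(2\pi\nu V)^{-1/2}\big\{-\gamma V/2+O(\varepsilon)\big\}.$$
Substitute this in (11) and add (10). Since $\varepsilon\phi(r)/\sqrt\nu\le C\varepsilon^2\bar\Phi(r)$, the lemma follows. $\blacksquare$

### Proof of Lemma 5

By symmetry it suffices to treat $\mu=\mu^L(x)\in K_{j+1}$. Constants without a subscript depend only on $j$, while $c_J$ and $C_J$ may depend on $J$.

Take $\omega$ so large that $g$, $|g'|$ and $|g''|$ are at most $\sqrt\omega$ on $K_{J+1}$. We have $N=(\omega/2+g)/(D/\varepsilon^2)$. So $N_0=N\circ\Pi_{j+1}$ satisfies the hypotheses of Lemma 4, with $\nu=N(x)$, $\gamma=N'(x)/\nu$ and a constant $A$ that depends only on $j$.

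**Remote stopping.** Fix $t>0$ depending only on $j$. Call $y\in K_{J+1}$ *remote* if the distance from $\mu$ to $I(y)$ is at least $t$. By (1), a remote $y$ has $d(y,\mu)\ge D(y)+c_J$. Let $\mathcal R$ be the event that, for some $n$ and some $i\in\{j+1,J+1\}$, the point $y=\Pi_i\tilde\mu_n$ is remote and $N(y)\le n$. Such a $y$ lies between $\mu$ and $\tilde\mu_n$, and $n\ge c_J\omega$.

For each $n$ and each side of $\mu$, apply (F1) at the nearest remote $y$ with $N(y)\le n$. For large $\omega$ this gives
$$\mathbb P_\mu(\mathcal R)\le2\sum_{n\ge c_J\omega}\exp\big(-z^2/2-c_Jn+C_J\omega^{1/4}\big)\le\varepsilon^2\delta\,e^{-\varepsilon^2g(x)}. \tag{13}$$
The last step uses $\varepsilon^2\delta\ge ce^{-z^2/2}/\omega$ and $g(x)\le\sqrt\omega$.

**Small widths.** Suppose $\varepsilon\le\varepsilon_j$, where $\varepsilon_j$ is a small constant depending only on $j$. We require that Lemma 4 apply, and that $3\varepsilon_j$ be less than the distance from $K_j$ to the endpoints of $K_{j+1}$. With $t=\varepsilon_j$, we then have $\{\sigma\ne\sigma_{j+1}\}\subset\mathcal R$.

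In Lemma 4, $r^2=z^2+2\varepsilon^2g(x)$, so $0\le r-z\le\varepsilon$. By Lemma 1, $\gamma=V'(x)/V(x)+O(\varepsilon)$, and hence $\beta=2\lambda(x)/3+O(\varepsilon)$. The function $1/(r\,m(r))$ is bounded and Lipschitz on $[0.67,\infty)$. Therefore
$$\frac{\beta\phi(r)}{\sqrt\nu\,\bar\Phi(r)}=\frac{\beta\sqrt{2D(x)}}{r\,m(r)}=\varepsilon k(\mu)+O(\varepsilon^2).$$
Since $m$ is decreasing, $\bar\Phi(r)\le(\delta/2)e^{-\varepsilon^2g(x)}$. Lemma 4 and (13) now give
$$\mathbb P_\mu(\tilde\mu_\sigma\ge x)\le\frac\delta2e^{-\varepsilon^2g(x)}\big(1-\varepsilon k(\mu)+C\varepsilon^2\big).$$
As $|k(\mu)|\le C$, this implies the stated bound for a suitable $\Gamma_j$.

**Large widths.** Suppose $\varepsilon>\varepsilon_j$. By Lemma 1, we can choose $t$ so that every $y\in K_{J+1}$ to the right of $K_{j+1}$ is remote. Off $\mathcal R$, the event $\{\sigma=n,\ \tilde\mu_n\ge x\}$ then implies that
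$$y_n=\min\{y\in K_{j+1}:y\ge x,\ N(y)\le n\}$$
exists and that $\tilde\mu_n\ge y_n$. In particular $n\ge c\omega$.

Here $c\le\theta(y_n)-\theta(\mu)\le C$ and $|W|\le C$. Changing measure to the mean $y_n$ and using (F2), we get
$$\mathbb P_\mu(\tilde\mu_n\ge y_n)\le C\omega^{-1/2}e^{-nd(y_n,\mu)}.$$
We claim that
$$n\,d(y_n,\mu)\ge z^2/2+\varepsilon^2g(x)+c|n-\nu|. \tag{14}$$
If $n\ge\nu$, then $y_n=x$, and (14) follows from $D(x)\ge c$. If $n<\nu$, then (1) and Lemma 1 give $d(y_n,\mu)\ge D(y_n)+c(y_n-x)$. Moreover,
$$nD(y_n)\ge z^2/2+\varepsilon^2g(y_n)\ge z^2/2+\varepsilon^2g(x)-\varepsilon_0^2\sqrt\omega\,(y_n-x),$$
and $\nu-n\le N(x)-N(y_n)\le C\omega(y_n-x)$. Together these give (14) for large $\omega$.

Sum over $n$, use $\omega^{-1/2}e^{-z^2/2}\le C\delta$, and add (13). The result is $\mathbb P_\mu(\tilde\mu_\sigma\ge x)\le C\delta e^{-\varepsilon^2g(x)}$. Since $\varepsilon>\varepsilon_j$ and $1-\tanh(\varepsilon k(\mu))\ge c$, the stated bound holds after enlarging $\Gamma_j$. $\blacksquare$

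### Proof of Theorem 6

**a) The safeguard.** Let $\mu\in K_j$. We have $\log(1/\delta')\le C\omega$, and $D\ge c/\omega$ on $K_{j+1}$. So for $n\ge C\omega^2$, the event $\{\tau'>n\}$ implies $\hat\mu_n\notin K_{j+1}$. By (F1), this has probability at most $2e^{-cn}$. Hence
$$\mathbb E_\mu[(\tau')^2]\le C\omega^4, \tag{15}$$
and $\tau\le\tau'<\infty$ almost surely.

If $\mu\notin I(\hat\mu_n)$, then $d(\hat\mu_n,\mu)>D(\hat\mu_n)$. By (F1), the safeguard therefore errs with probability at most $\sum_n\delta'/(n(n+1))=\delta'$.

**b) The main rule.** It remains to show that, for $J\ge1$,
$$\mathbb P_\mu\big(\tilde\mu_\sigma\in K_J,\ \mu\notin I(\tilde\mu_\sigma)\big)\le\delta e^{-\varepsilon^2}. \tag{16}$$
Write $K_J=[x_0,x_1]$. By the choices in Section 8, Lemma 5 holds for every $x\in K_J$, with its exponential factor replaced by $e^{-\varepsilon^2}$.

Suppose first that $\mu^L(x_0)\le\mu\le\mu^R(x_1)$. The event $\{\tilde\mu_\sigma\in K_J,\ \mu<\mu^L(\tilde\mu_\sigma)\}$ is empty unless $\mu=\mu^L(x)$ for some $x\in K_J$. In that case it implies $\tilde\mu_\sigma\ge x$. So its probability is at most $\frac\delta2(1-\tanh(\varepsilon k(\mu)))e^{-\varepsilon^2}$. The error on the other side has the same bound with a plus sign. Adding the two gives (16).

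Suppose next that $\mu<\mu^L(x_0)$. For fixed $J$ and large $\omega$,
$$|W|/\sigma\le C_J\,\varepsilon\,\omega^{-1/4}\le\min\{x_0-\mu^L(x_0),\ \mu^R(x_1)-x_1\}. \tag{17}$$
So $\tilde\mu_\sigma\ge x_0$ implies $\hat\mu_\sigma\ge\mu^L(x_0)$, and hence $L_\sigma(\mu)\le L_\sigma(\mu^L(x_0))$. Therefore
$$\mathbb P_\mu(\tilde\mu_\sigma\ge x_0)\le\mathbb P_{\mu^L(x_0)}(\tilde\mu_\sigma\ge x_0)\le\delta e^{-\varepsilon^2},$$
which gives (16). The case $\mu>\mu^R(x_1)$ is symmetric. $\blacksquare$

### Proof of Theorem 7

Let $\mu\in K_j$. The function $g$ is now fixed, and constants may depend on it. If $J\le j$, then $\omega$ is below the constant $\omega_{j+1}$ of Section 8, and (15) gives $\mathbb E_\mu[\tau]\le C$. So assume $J>j$.

**Reduction to $\sigma_{j+1}$.** Let $\mathcal B$ be the event that $\tilde\mu_n\notin K_{j+1}$ for some $n\ge\min_{K_{J+1}}N$. Off $\mathcal B$, we have $\sigma=\sigma_{j+1}$ and $\tilde\mu_\sigma\in K_J$, so $\tau\le\sigma_{j+1}$. For fixed $J$ and large $\omega$, (F1) gives $\mathbb P_\mu(\mathcal B)\le e^{-c_J\omega}$. By (15) and Cauchy–Schwarz, for large $\omega$,
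$$\mathbb E_\mu[\tau';\mathcal B]\le1\qquad\text{for all }j<J\text{ and }\mu\in K_j. \tag{18}$$
Hence $\mathbb E_\mu[\tau]\le\mathbb E_\mu[\sigma_{j+1}]+1$. Put $\nu=N(\mu)$, so that $\nu\le n^*(\mu)+C$. It suffices to prove that $\mathbb E_\mu[\sigma_{j+1}]\le\nu+C$.

**Comparison with a random walk.** The function $N\circ\Pi_{j+1}$ satisfies (2) at $x=\mu$, with $\gamma=N'(\mu)/\nu$. Also $\sigma_{j+1}\le C\nu$. Put $T_n=S_n+W-n\mu$. For $\nu/2\le n<\sigma_{j+1}$,
$$n-\nu\le1+\gamma\nu T_n/n+C\nu T_n^2/n^2.$$
Multiply by $n/\nu$, and use $(n/\nu)(n-\nu)\ge n-\nu$ and $W^2\le C\nu$. This gives
$$Z_n:=n-\gamma(S_n-n\mu)\le\nu+\Xi,\qquad\Xi=C\Big(1+|W|+\max_{i\le C\nu}\frac{(S_i-i\mu)^2}\nu\Big).$$
We have $\mathbb E|W|^3\le C$, so Doob's $L^6$ inequality gives $\mathbb E_\mu\Xi^3\le C$.

Let $n_0=\lceil\nu/2\rceil$ and $t(u)=\min\{n\ge n_0:Z_n>u\}$. Then
$$\sigma_{j+1}\le t(\nu+\Xi)\le t(\nu)+\sum_{i\ge0}\mathbf 1_{\{\Xi>i\}}\big(t(\nu+i+1)-t(\nu+i)\big).$$
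By the strong Markov property, each difference in the sum is stochastically dominated by the time $Z$ takes to exceed $1$. That time has a bounded second moment, since $\mathbb P_\mu(Z_n\le1)\le Ce^{-cn}$. By Cauchy–Schwarz, the sum has expectation at most $C\sum_i(1+i)^{-3/2}\le C$.

Finally, by (F4),
$$\mathbb E_\mu[t(\nu)]\le n_0+\mathbb E_\mu(\nu-Z_{n_0})_++C=\nu+\mathbb E_\mu(Z_{n_0}-\nu)_++C.$$
The inequality $(u-a)_+\le u^2/(4a)$ gives $\mathbb E_\mu(Z_{n_0}-\nu)_+\le1+\operatorname{Var}(Z_{n_0})/(2\nu)\le C$. $\blacksquare$

### Proof of Corollary 8

Part (a) follows from Theorems 6 and 7, and from Theorem 3 with $w$ supported in $K$. Part (b) follows from Proposition 2, Theorems 6 and 7, and the expansion $z^2/2=\log(1/\delta)-\frac12\log(\pi\log(1/\delta))+o(1)$. Part (c) follows from (a), because Lemma 1 gives $n^*(\mu)=4V(\mu)z^2/\varepsilon^2+O(z^2)$. $\blacksquare$

## 8 DEFINITION OF $W$, $g$ AND $J$

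Choose $t_0>0$ such that $|\mathbb E_\mu e^{i\xi X_1}|<1$ for $0<|\xi|\le t_0$. The members of the family are nondegenerate and have a common support, so one $t_0$ serves every $\mu$. For the four families named in Section 2, $t_0=1$ works. Let $w_0$ be the probability density
$$w_0(u)\propto\Big(\frac{\sin(t_0u/6)}u\Big)^6.$$
It is symmetric, it is $O((1+|u|)^{-6})$, and its Fourier transform vanishes outside $[-t_0,t_0]$. The variable $W$ has the law $w_0$ conditioned on $|u|\le\varepsilon^{-1/2}$.

The constants $\Gamma_j$ of Lemma 5 do not depend on $g$ or $J$, so they can be fixed first. Next let $g$ be any smooth function with $g\ge1+\Gamma_j$ on $K_j\setminus K_{j-1}$ for every $j$, where $K_0=\emptyset$. Such a function exists because the required lower bound is locally bounded.

With $g$ fixed, choose $\omega_1<\omega_2<\cdots\to\infty$ such that Lemma 5, (17) and (18) hold with $J=i$ whenever $\omega\ge\omega_i$. Finally set $J=\max\{i:\omega_i\le\omega\}$, with $J=0$ if $\omega<\omega_1$.

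## REFERENCES

Asparouhov, T. Z. 2000. *Sequential Fixed Width Confidence Intervals*. Ph.D. thesis, California Institute of Technology.

Chow, Y. S., and H. Robbins. 1965. "On the asymptotic theory of fixed-width sequential confidence intervals for the mean". *The Annals of Mathematical Statistics* 36(2):457–462.

Deep, V., A. Bassamboo, and S. Juneja. 2025. "Asymptotic optimality theory of confidence intervals of the mean". *arXiv:2501.19126*.

Deep, V., A. Bassamboo, S. Juneja, and A. Zeevi. 2022. "Exact optimal fixed width confidence interval estimation for the mean". In *Proceedings of the 2022 Winter Simulation Conference*.

Degenne, R., and W. M. Koolen. 2019. "Pure exploration with multiple correct answers". *arXiv:1902.03475*.

Lorden, G. 1970. "On excess over the boundary". *The Annals of Mathematical Statistics* 41(2):520–527.

Lugannani, R., and S. Rice. 1980. "Saddle point approximation for the distribution of the sum of independent random variables". *Advances in Applied Probability* 12(2):475–490.

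Poiani, R., M. Bernasconi, and A. Celli. 2025. "Pure exploration with infinite answers". *arXiv:2505.22473*.

Simons, G. 1968. "On the cost of not knowing the variance when making a fixed-width confidence interval for the mean". *The Annals of Mathematical Statistics* 39(6):1946–1952.

Stein, C., and A. Wald. 1947. "Sequential confidence intervals for the mean of a normal distribution with known variance". *The Annals of Mathematical Statistics* 18(3):427–433.

Stone, C. 1965. "A local limit theorem for nonlattice multi-dimensional distribution functions". *The Annals of Mathematical Statistics* 36(2):546–551.

Woodroofe, M. 1977. "Second order approximations for sequential point and interval estimation". *The Annals of Statistics* 5(5):984–995.

Woodroofe, M. 1986a. "Very weak expansions for sequential confidence levels". *The Annals of Statistics* 14(3):1049–1067.

Woodroofe, M. 1986b. "Asymptotic optimality in sequential interval estimation". *Advances in Applied Mathematics* 7:70–79.

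Woodroofe, M., and R. Keener. 1987. "Asymptotic expansions in boundary crossing problems". *The Annals of Probability* 15(1):102–114.

Yaacoub, T., G. V. Moustakides, and Y. Mei. 2017. "Optimal stopping for interval estimation in Bernoulli trials". *arXiv:1711.06912*.
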